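# Windowed Prediction Attains the Minimax Horizon for Smooth Chaotic Dynamics with Low-Dimensional Initial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surrogate models are often trained on trajectories whose initial states form a $d$-dimensional family. We determine how the number of trajectories must grow with the prediction horizon $T$ when the dynamics is chaotic. We consider discrete-time, possibly time-dependent $C^r$ systems, $r\ge2$, whose volume growth is bounded by a given Lyapunov spectrum. In any sufficiently large fixed ambient dimension, the minimax number of trajectories at fixed accuracy is $e^{\kappa T+O(\sqrt T)}$. The exponent $\kappa$ is an explicit function of $d$, $r$, the leading Lyapunov exponents and the Kaplan–Yorke dimension. It is attained by a predictor that uses about $\sqrt T$ time windows and solves one convex program per window. In mean square, the same predictor with one window needs exponentially more data, as does every linear regression on the initial state. Gaussian observation noise leaves $\kappa$ unchanged if the initial states are exact. The upper bound also holds for individual systems, with the Lyapunov exponents of an ergodic measure for which almost every initial state is generic.

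**Keywords.** model reduction, time windows, prediction horizon, minimax rates, Lyapunov exponents

## 1. Introduction

Data-driven model reduction replaces an expensive simulation by a surrogate learned from sample trajectories [12]. Its theory usually rests on the manifold hypothesis: if the inputs form a $d$-dimensional family in $\mathbb R^D$, then the cost of learning is governed by $d$ rather than $D$ [13].

Dahal, Cheng, Liu, Lai and Liao [4] observed that one global representation can become inadequate after the family has evolved for a long time. Their WeldNet model splits time into windows and passes the latent code from each window to the next through a transcoder. Their experiments favor several windows, but their approximation bounds do not improve as windows are added. The bounds also depend on the Lipschitz constant of the evolution. For a chaotic system with top Lyapunov exponent $\lambda_1$, tracing this constant gives network widths of order at least $e^{(d+1)\lambda_1T}$. Two questions remain. How far ahead can any method predict from $N$ trajectories, and do windows help to get there?

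A different answer comes from the study of chaotic time series. For $N$ points spread over an attractor of dimension $\Delta$, Farmer and Sidorowich [8] argued heuristically that iterated local polynomial forecasts have error $N^{-r/\Delta}e^{\lambda_1T}$ and outperform direct forecasts; see also [3]. Berry and Das [2] analyze the error growth of both kinds of forecast. Viswanath, Liang and Serkh [17] relate horizons to entropy, Gross [9] relates them to training error, and Pan and Bölcskei [14] bound the complexity of recovering a differential equation from its solutions. To our knowledge, matching bounds in $T$ were not known for low-dimensional initial data.

We show that neither the manifold rate nor the attractor rate is correct in general. Let $h=\lambda_1+\dots+\lambda_d$, and let $\Delta$ be the Kaplan–Yorke dimension [10]. For the classes of Section 3, when $h>d\lambda_1/r$, the minimax horizon at fixed accuracy is

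$$
T^*(N)=\left(\frac{1-d/\Delta}{h}+\frac{r}{\Delta\lambda_1}+o(1)\right)\log N. \tag{1.1}
$$

The first term is the time during which the data still look $d$-dimensional at the resolution of the sample. The second is the Farmer–Sidorowich horizon, which begins only afterwards.

Our contributions are as follows.

1. **Minimax law.** For $C^r$ systems with a prescribed bound on volume growth, we determine the sample complexity for every horizon and every accuracy $\epsilon\le1/2$, up to a factor $e^{O(\sqrt T)}D^{O(1)}$. The lower bound holds for autonomous systems once $D$ exceeds a constant plus $\log_2(T+1)$.
2. **An exponential benefit of windows.** A windowed predictor attains the optimal exponent without knowing $d$ or the spectrum. In mean square, its one-window version has a strictly larger exponent.
3. **Model size and noise.** The same exponent gives the number of bits needed to describe a surrogate. It persists under Gaussian observation noise, provided the initial states are exact.
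4. **Individual systems.** The upper bound extends to any smooth autonomous system whose sampled trajectories are bounded and generic for an ergodic measure. For planar diffeomorphisms that satisfy a transversality condition, it is sharp at exponentially small accuracy against time-dependent perturbations.

Several of our tools are classical. Covering by images of ellipsoids goes back to Douady and Oesterlé [6] and Ledrappier [11]. Attaining the resulting bound by random translations is Falconer's idea [7]. Weights that minimize a Taylor error bound appear in [5, 15], the dimension argument against linear methods in [1], and entropy bounds for compositions of fixed depth in [16]. The new ingredients are a sharp covering law in time and scale together, and a windowed predictor that attains it without amplifying its own errors at a larger exponential rate.

**Organization.** Section 2 defines the predictor, Section 3 states the theorems, and Section 4 draws consequences. Section 5 concludes. The proofs are in the appendices.

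**Notations.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator norms, and $\|\cdot\|_1$ for the sum of the absolute entries of a tensor. A matrix $A$ has singular values $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $\|\wedge^jA\|=\sigma_1(A)\cdots\sigma_j(A)$. Derivatives are denoted by $\mathrm D^j$.

## 2. Windowed Prediction

### 2.1. Data Collection

A *system* consists of maps $f_0,\dots,f_{T-1}:\mathbb R^D\to\mathbb R^D$, a compact set $\mathcal M(0)\subset\mathbb R^D$, and a probability measure $\nu$ on $\mathcal M(0)$. It is *autonomous* if the maps coincide. Trajectories satisfy $x(t+1)=f_t(x(t))$. We put

$$
F_{t,t'}=f_{t'-1}\circ\dots\circ f_t,\qquad \mathcal M(t)=F_{0,t}(\mathcal M(0)).
$$

The data are $N$ trajectories $(x_n(t))_{t=0}^T$ with independent initial states of law $\nu$. A *predictor* receives these data and an independent test state $x(0)\sim\nu$, and returns $\hat x(T)$. Probabilities refer to the data and the test state together.

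### 2.2. The Windowed Predictor

The predictor uses a smoothness order $r\ge2$, a derivative bound $B\ge1$, and an integer window length $1\le\tau\le T$. Put $M=(r!B)^{r\tau}$.

**1) Window splitting.** Let $W=\lceil T/\tau\rceil$. Set $t_i=i\tau$ for $0\le i<W$, and $t_W=T$. Start from $\hat z_0=x(0)$.

**2) Encoding.** In window $i$, put $v_n=x_n(t_i)-\hat z_i$. The code $w^i\in\mathbb R^N$ is the least-norm minimizer, subject to $\sum_nw_n=1$, of

$$
\mathcal J_i(w)=\Big|\sum_nw_nv_n\Big|+M\sum_{j=2}^{r-1}\Big\|\sum_nw_nv_n^{\otimes j}\Big\|_1+M\sum_n|w_n||v_n|^r. \tag{2.1}
$$

**3) Decoding.** The code is held fixed throughout the window:

$$
\hat x(t)=\sum_nw_n^i\,x_n(t),\qquad t_i<t\le t_{i+1}.
$$

**4) Transcoding.** Project $\hat x(t_{i+1})$ onto the ball $\{|x|\le B\}$ to obtain $\hat z_{i+1}$, and encode again.

Problem (2.1) is a second-order cone program of size polynomial in $N$ and $D$. The predictor follows the layout of WeldNet, but it is not a neural network, and its code is a vector of weights on the training trajectories.

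We call a predictor *linear* if $\hat x(T)=\sum_{n,t}w_{n,t}\,x_n(t)$, with real weights that depend only on the training and test initial states. Kernel ridge regression and local polynomial regression on the initial state, with fixed tuning parameters, are linear. So is the predictor above when $W=1$.

## 3. Minimax Theory

### 3.1. Preliminaries

Fix integers $d\ge1$ and $r\ge2$. Fix real numbers $\lambda_1\ge\lambda_2\ge\cdots$ with $\lambda_1>0$ and $\lambda_j\to-\infty$. Write $\Lambda_j=\lambda_1+\dots+\lambda_j$ and $\Lambda_0=0$.

**Assumption 1 (Smoothness).** Each $f_t$ is $C^r$, and $\|\mathrm D^jf_t\|\le B$ on $\mathbb R^D$ for $1\le j\le r$.

**Assumption 2 (Low-dimensional initial data).** For $0<\delta\le1$, the set $\mathcal M(0)$ is covered by $B\delta^{-d}$ sets of diameter at most $\delta$. Each $\mathcal M(t)$ lies in $\{|x|\le B\}$ and is covered by $B\delta^{-B}$ such sets.

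The last covering bound only serves to keep constants independent of $D$. For bounded trajectories in a fixed dimension, it holds once $B$ is large.

**Assumption 3 (Lyapunov bound).** For all $0\le t<t'\le T$, $x\in\mathcal M(t)$ and $1\le j\le D$,

$$
\|\wedge^j\mathrm DF_{t,t'}(x)\|\le Be^{\Lambda_j(t'-t)}.
$$

Let $\mathcal C$ be the class of systems that satisfy Assumptions 1–3. Let $N^*(T,\epsilon)$ be the least $N\ge1$ for which some predictor satisfies

$$
\mathbb P\big(|\hat x(T)-x(T)|>\epsilon\big)\le1/4\quad\text{for every system in }\mathcal C.
$$

Let $k$ be the largest index with $\Lambda_k\ge0$, and define

$$
d_{\rm KY}=k+\frac{\Lambda_k}{|\lambda_{k+1}|},\qquad \Delta=\max\{d,d_{\rm KY}\},\qquad h=\max\{\Lambda_d,0\}.
$$

The sample complexity is expressed through

$$
H(t,s)=\min\{ds+ht,\ \Delta s\},\qquad s(t)=\frac{\lambda_1(T-t)+\log(1/\epsilon)}{r},
$$

$$
\Phi=\Phi(T,\epsilon)=\max_{t\in[0,T]}H(t,s(t)).
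$$

Here $e^{-s(t)}$ is the spatial resolution at which step $t$ must be learned. The quantity $e^{H(t,s)}$ counts the cells of size $e^{-s}$ that $\mathcal M(t)$ can occupy.

For fixed $\epsilon$, maximizing the minimum of two affine functions gives $\Phi=\kappa T+O(1)$, where

$$
\frac1\kappa=\begin{cases}\dfrac{r}{d\lambda_1},& h\le d\lambda_1/r,\\[3mm] \dfrac{1-d/\Delta}{h}+\dfrac{r}{\Delta\lambda_1},& h>d\lambda_1/r.\end{cases} \tag{3.1}
$$

In the second case $\kappa<h$. Since $h\le d\lambda_1$ and $r\ge2$, both cases give $\kappa<d\lambda_1$.

### 3.2. Main Theorems

The thresholds $B_0$ and $D_0$ below depend only on $(\lambda_j)$, $d$ and $r$. Constants $C$ may also depend on $B$. They do not depend on $T$, $D$, $N$, $\tau$ or $\epsilon$, unless stated.

**Theorem 3.1 (Minimax law).** Let $B\ge B_0$, $D\ge D_0$, $T\ge1$ and $0<\epsilon\le1/2$. Then

$$
\Phi-C\log(T+1)\ \le\ \log N^*(T,\epsilon)\ \le\ \Phi+C(\sqrt T+\log D).
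$$

The windowed predictor with $\tau=\lceil\sqrt T\rceil$ attains the upper bound, simultaneously at all times $1\le t\le T$. If $D\ge D_0+\lceil\log_2(T+1)\rceil$, the lower bound holds even for the autonomous systems in $\mathcal C$.

Thus, for fixed $\epsilon$ and $D$, the largest $T$ with $N^*(T,\epsilon)\le N$ is $(1+o(1))\kappa^{-1}\log N$. This gives (1.1). The proof is in Appendices B.1–B.3.

**Theorem 3.2 (Benefit of windows).** In the setting of Theorem 3.1, fix $\epsilon$ and allow $C$ to depend on it.

(a) For any window length $\tau$, the windowed predictor satisfies $\mathbb E|\hat x(T)-x(T)|^2\le\epsilon^2$ throughout $\mathcal C$ whenever

$$
\log N\ge\kappa T+C(\tau+T/\tau+\log D).
$$

(b) Every linear predictor has $\mathbb E|\hat x(T)-x(T)|^2\ge1/2$ for some system in $\mathcal C$ whenever

$$
\log N\le d\lambda_1T-C\log(T+1).
$$

The term $\tau$ pays for nonlinearity within a window, and $T/\tau$ pays for a constant factor lost at each transcoder. Any number of windows with $1\ll W\ll T$ therefore attains the optimal exponent.

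**Theorem 3.3 (Model size and noise).** In the setting of Theorem 3.1, the following hold.

(a) There is a finite family $\mathcal G$ of maps $\mathbb R^D\to(\mathbb R^D)^T$ with

$$
\log|\mathcal G|\le\log(1/\epsilon)\,e^{\Phi+C(\sqrt T+\log D)}
$$

such that, for each system in $\mathcal C$, one member reproduces all its trajectories within $\epsilon$ at times $1,\dots,T$. Every family with this property satisfies $\log(8|\mathcal G|)\ge e^{\Phi-C\log(T+1)}$.

(b) Suppose the initial states are exact. Suppose later states are observed only at a set of times $S\subset\{1,\dots,T\}$ containing $T$, with independent $\mathcal N(0,\sigma^2I_D)$ errors. Then least squares over a finite family achieves $\mathbb P(|\hat x(T)-x(T)|>\epsilon)\le1/4$ throughout $\mathcal C$ whenever

$$
N\ge(1+\sigma^2)\,\epsilon^{-2}\log(1/\epsilon)\,e^{\Phi+C(\sqrt T+\log D)}.
$$

The lower bound in (a) applies to quantized networks with any latent dimension and any number of windows. By (b), noisy final states alone give the same exponent $\kappa$ as exact full trajectories.

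The last theorem replaces the uniform Assumption 3 by the usual Lyapunov exponents. A point is *generic* for a measure $\mu$ if the time averages of every continuous function along its trajectory converge to the integral against $\mu$.

**Theorem 3.4 (Individual systems).** Fix an autonomous system $f$ that satisfies Assumptions 1 and 2 for all $T$, and a compact forward-invariant set $X\supset\mathcal M(0)$. Suppose $\nu$-almost every point is generic for an ergodic invariant measure $\mu$. Suppose the Lyapunov exponents of $\mu$ satisfy $\chi_1+\dots+\chi_j\le\Lambda_j$ for $j\le D$. Fix $\theta>0$ and let $T\to\infty$.

(a) If $\epsilon=\epsilon(T)\le1/2$ and $\log N\ge\Phi+\theta T$, the windowed predictor with $\tau=\lceil\sqrt T\rceil$ has error at most $\epsilon$ at all times $1\le t\le T$, with probability tending to one.

(b) Suppose in addition that:

- $D=2$, $d=1$, $(\chi_1,\chi_2)=(\lambda_1,\lambda_2)$ and $\lambda_1+\lambda_2\le0$;
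- $f$ is injective on $X$, and $\mathrm Df$ is invertible there;
- $\mathcal M(0)$ is an embedded $C^2$ arc, and $\nu$ has bounded density with respect to arclength;
- the unit tangent $v_x$ of the arc satisfies $t^{-1}\log|\mathrm Df^t(x)v_x|\to\lambda_1$ for $\nu$-almost every $x$.

Let $\epsilon=e^{-aT}$ with $a>0$ fixed, and let $\log N\le\Phi-\theta T$. Then, with probability tending to one, $f$ can be changed at a single time step, by a function of $C^r$ norm $o(1)$, so that all training trajectories are unchanged and $x(T)$ moves by more than $2\epsilon$.

## 4. Consequences

### 4.1. Error Growth

Suppose $h>d\lambda_1/r$, and put $T_0=h^{-1}(1-d/\Delta)\log N$. Solving $\Phi=\log N$ for $\epsilon$ gives the minimax error, as long as it is small, up to a factor $e^{O(\sqrt T+\log D)}$:

$$
\epsilon\approx\begin{cases}(e^{hT}/N)^{r/d},&T\le T_0,\\ N^{-r/\Delta}\,e^{\lambda_1(T-T_0)},&T\ge T_0.\end{cases}
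$$

The intrinsic rate $N^{-r/d}$ thus lasts until $T_0$. During this period the optimal error grows at rate $rh/d$, which exceeds the top Lyapunov exponent. It slows to $\lambda_1$ afterwards.

### 4.2. Examples

For a one-parameter family of initial states, the horizon is asymptotic to

$$
\Big(1+\frac{r-1}{\Delta}\Big)\frac{\log N}{\lambda_1}.
$$

The table lists horizons divided by $\log N$ for two spectra.

| Spectrum | $d$ | $r$ | $\Delta$ | Linear predictors, at most $1/(d\lambda_1)$ | Attractor rate $r/(\Delta\lambda_1)$ | Optimal $1/\kappa$ |
|---|---|---|---|---|---|---|
| $1,-1,-2,\dots$ | 1 | 3 | 2 | 1 | 1.5 | 2 |
| $2,1,0,-1,-2,\dots$ | 2 | 4 | 5 | 0.25 | 0.4 | 0.6 |

## 5. Conclusion

For smooth chaotic systems, the minimax horizon depends on both the dimension of the initial data and the Kaplan–Yorke dimension. Re-encoding in time windows attains it, while linear regression from the initial state does not.

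Several questions remain open. The bounds differ by $O(\sqrt T)$ in the exponent, and the autonomous lower bound uses $O(\log T)$ extra coordinates. The estimator for noisy data is an exhaustive search and needs exact initial states. We also do not show that gradient-trained networks, or codes of small fixed dimension, attain the optimal exponent.

## Appendix A. Helper Results

**Proposition A.1.** Under Assumption 1, any composition $F$ of at most $\tau$ of the maps $f_t$ satisfies $\|\mathrm D^jF\|\le M$ for $1\le j\le r$. Moreover, whenever $\sum_nw_n=1$,

$$
\Big|\sum_nw_nF(x_n(t_i))-F(\hat z_i)\Big|\le\max\{1,\|\mathrm DF(\hat z_i)\|\}\,\mathcal J_i(w).
$$

*Proof.* If $\|\mathrm D^jF\|\le b^j$ for all $j\le r$, Faà di Bruno's formula gives $\|\mathrm D^j(f_t\circ F)\|\le j!Bb^j\le(r!Bb)^j$. Induction proves the first claim.

For the second, expand $F$ at $\hat z_i$ to order $r-1$. The remainder at $x_n(t_i)$ is at most $M|v_n|^r$. For the terms of order $j\ge2$, use $|\mathrm D^jF[Z]|\le M\|Z\|_1$, valid for every tensor $Z$. ∎

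Let $K\le(D+1)^{r-1}$ be the dimension of the space of polynomials on $\mathbb R^D$ of degree less than $r$. The next statement needs no regularity of the sampling law.

**Proposition A.2.** Let $z_0,\dots,z_N$ be independent and identically distributed, and let $Q_1,\dots,Q_m$ be disjoint Borel sets, called cells. Call a sample point *reproduced* if evaluation at it, on polynomials of degree less than $r$, is a linear combination of evaluations at other sample points of its cell, with coefficients of total absolute value at most $K$. Then

$$
\mathbb P(z_0\text{ lies in a cell and is not reproduced})\le Km/(N+1).
$$

*Proof.* In each cell, the evaluation functionals of the sample points span a space of dimension at most $K$. Choose among them a basis of maximal absolute determinant. By Cramer's rule, every other functional has coefficients in $[-1,1]$ in this basis. So at most $Km$ of the $N+1$ points lie in a cell without being reproduced. The claim follows by exchangeability. ∎

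For $a\in\mathbb R$, put $\omega_a(A)=\prod_j\max\{1,24e^{a\tau}\sigma_j(A)\}$.

**Proposition A.3.** Suppose $\|\mathrm D^2F\|\le M$ and $0<\varrho\le e^{-a\tau}/(2M)$. The image under $F$ of the ball of radius $\varrho$ about $p$ is covered by at most $\omega_a(\mathrm DF(p))$ sets of diameter at most $\varrho'=e^{-a\tau}\varrho$.

*Proof.* The image lies within $M\varrho^2/2\le\varrho'/4$ of an ellipsoid with semiaxes $\varrho\sigma_j$, where $\sigma_j=\sigma_j(\mathrm DF(p))$. Let $E$ be its section spanned by the $q$ semiaxes longer than $\varrho'/8$. The ellipsoid lies within $\varrho'/8$ of $E$.

Take a maximal $\varrho'/8$-separated subset of $E$. The $q$-dimensional balls of radius $\varrho'/16$ about its points are disjoint and lie in the dilate of $E$ by $3/2$. Comparing volumes, the subset has at most $\prod_{j\le q}24e^{a\tau}\sigma_j$ points. Balls of radius $\varrho'/2$ about them cover the image. ∎

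**Proposition A.4.** Suppose $Q\ge1$ and $\|A_{l'-1}\cdots A_l\|\le Qe^{\lambda(l'-l)}$ for $0\le l<l'\le n$. Then

$$
\Big\|\prod_{l<n}(A_l+E_l)-\prod_{l<n}A_l\Big\|\le Qe^{\lambda n}\Big(\prod_{l<n}\big(1+Qe^{-\lambda}\|E_l\|\big)-1\Big),
$$

where matrix products are ordered in time.

*Proof.* Expand the product. A term with $m$ factors $E_l$ has at most $m+1$ blocks of consecutive factors $A_l$, of total length $n-m$. ∎

**Proposition A.5.** In the setting of Theorem 3.4, let $u_n$ be continuous functions on $X$ with $u_{n+m}\le u_n+u_m\circ f^n$ and $\lim n^{-1}\int u_n\,d\mu\le A$. Let $x(0)$ be generic and $\eta>0$. There is $C_\eta$ such that, for all large $T$ and all $0\le l_0<\dots<l_m\le T$,

$$
\sum_{i<m}u_{l_{i+1}-l_i}(x(l_i))\le A(l_m-l_0)+\eta T+C_\eta m.
$$

*Proof.* Choose $p$ with $p^{-1}\int u_p\,d\mu\le A+\eta/2$. Split $[l,l+n)$ into blocks of length $p$ and two short ends, and average over the $p$ possible offsets. This gives

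$$
u_n(x(l))\le\frac1p\sum_{t=l}^{l+n-1}u_p(x(t))+C_\eta.
$$

Sum over the $m$ intervals. By genericity, the sum of $u_p(x(t))$ over $[l_0,l_m)$ equals $(l_m-l_0)\int u_p\,d\mu+o(T)$, uniformly in the endpoints. ∎

## Appendix B. Proof of Main Results

### B.1. Covering the Evolved Set

Put $\varphi(a)=\sum_j(\lambda_j+a)_+=\max_{j\ge0}(\Lambda_j+ja)$. This function is finite and convex. With $a_1=-\lambda_d$ and $a_2=-\lambda_{k+1}>0$,

$$
\varphi(a_1)=\Lambda_d+da_1,\qquad \varphi(a_2)=d_{\rm KY}a_2,\qquad \varphi(a)\ge d_{\rm KY}a\ \text{ for all }a. \tag{B.1}
$$

The inequality follows by taking a convex combination of the terms $j=k$ and $j=k+1$.

Write $F_i=F_{t_i,t_{i+1}}$, and along a trajectory put $\gamma_i=\max\{1,\|\mathrm DF_i(x(t_i))\|\}$. For $R\ge0$, call a Borel set $G\subset\mathcal M(0)$ *$R$-regular* if every trajectory from $G$ satisfies

$$
\sum_{p=l}^{i-1}\log\gamma_p\le\lambda_1(t_i-t_l)+R,\qquad
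\sum_{p=l}^{i-1}\log\omega_a\big(\mathrm DF_p(x(t_p))\big)\le\varphi(a)(t_i-t_l)+R \tag{B.2}
$$

for all $0\le l\le i<W$ and $a\in\{a_1,a_2\}$.

Under Assumption 3, each term of the second sum is at most $\log B+\tau\varphi(a+\tau^{-1}\log24)\le\tau\varphi(a)+C$. Each term of the first is at most $\lambda_1\tau+\log B$. Hence $\mathcal M(0)$ itself is $CW$-regular.

**Lemma B.1.** Suppose Assumptions 1 and 2 hold and $G$ is $R$-regular. For $i<W$ and $s\ge0$, the set $F_{0,t_i}(G)$ is covered by $e^{H(t_i,s)+R+C\tau}$ sets of diameter at most $e^{-s}$.

*Proof.* Put $t=t_i$ and $\varrho_*=e^{-(|a_1|+a_2)\tau}/(2M)$. Fix $a\in\{a_1,a_2\}$ and radii $\varrho_l,\dots,\varrho_i\le\varrho_*$ with $\varrho_{p+1}=e^{-a\tau}\varrho_p$.

Start with a partition of $G$ into classes whose positions at time $t_l$ have diameter at most $\varrho_l$. At step $p$, split each class into as few subclasses as possible whose positions at time $t_{p+1}$ have diameter at most $\varrho_{p+1}$. Proposition A.3 can be applied at any member of the class. The number of subclasses is therefore at most $\omega_a(\mathrm DF_p(x(t_p)))$ for every member.

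Give each starting class mass one, and divide the mass equally at each split. By (B.2), every final class has mass at least $e^{-\varphi(a)(t-t_l)-R}$. So the number of classes grows by a factor at most $e^{\varphi(a)(t-t_l)+R}$.

We use this in two ways. Let $n$ be the covering number to be bounded. If $at\le s$, start at $l=0$ with $\varrho_0=\varrho_*e^{-s+at}$. The covering bound for $\mathcal M(0)$ gives

$$
\log n\le d(s-at)+\varphi(a)t+R+C\tau. \tag{B.3}
$$

If $a_2t\ge s$, take $a=a_2$ and start with radius $\varrho_*$ at the last $t_l\le t-s/a_2$. The covering bound for $\mathcal M(t_l)$ and (B.1) give

$$
\log n\le d_{\rm KY}s+R+C\tau. \tag{B.4}
$$

Suppose first that $d>k$, so that $d>d_{\rm KY}$ and $H=ds$. Then either (B.4) or (B.3) with $a=a_2$ proves the claim.

Suppose now that $d\le k$. Then $h=\Lambda_d$, $\Delta=d_{\rm KY}$ and $a_1\le a_2$. For $a=a_1$, the main term of (B.3) is $ds+ht$. If $a_1t\le s\le a_2t$, both bounds apply. If $s>a_2t$, then (B.3) applies and gives the minimum, because

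$$
ds+ht\le(s/a_2)(da_2+\Lambda_d)\le(s/a_2)\varphi(a_2)=\Delta s.
$$

If $s<a_1t$, then $a_1>0$, and (B.4) applies and gives the minimum, because $ds+ht\ge(s/a_1)\varphi(a_1)\ge\Delta s$. ∎

### B.2. Upper Bound in Theorem 3.1

**Lemma B.2.** Suppose Assumptions 1 and 2 hold, $G$ is $R$-regular and $0<\epsilon\le1/2$. Then the windowed predictor satisfies

$$
\mathbb P\Big(\max_{1\le t\le T}|\hat x(t)-x(t)|>\epsilon\Big)\le1-\nu(G)+N^{-1}e^{\Phi+C(\tau+W+R+\log D)}.
$$

*Proof.* Define

$$
\Gamma=4^r\,r\,M(D+1)^r,\qquad \beta_i=\frac{\epsilon\,e^{-\lambda_1(T-t_i)-R}}{3M\Gamma\,W\,6^W},\qquad \delta_i=(\beta_i/\Gamma)^{1/r}.
$$

Then $\log(1/\delta_i)\le s(t_i)+C(\tau+W+R+\log D)$. The function $H$ is increasing and $\Delta$-Lipschitz in $s$. Lemma B.1 therefore covers $F_{0,t_i}(G)$ by at most

$$
m=e^{\Phi+C(\tau+W+R+\log D)}
$$

disjoint Borel cells of diameter at most $\delta_i$. These cells do not depend on the data. By Proposition A.2, outside an event of probability $1-\nu(G)+WKm/N$, we have $x(0)\in G$, and each $x(t_i)$ with $i<W$ is reproduced by training states at time $t_i$ in its cell. We show that the prediction is then accurate.

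Put $e_i=|\hat z_i-x(t_i)|$, so that $e_0=0$, and suppose $e_i\le1/\Gamma$. The reproducing weights $w^*$ sum to one and satisfy $\sum_nw_n^*v_n^{\otimes j}=(x(t_i)-\hat z_i)^{\otimes j}$ for $j<r$. Hence

$$
\mathcal J_i(w^i)\le\mathcal J_i(w^*)\le e_i+M\sum_{j=2}^{r-1}(\sqrt D\,e_i)^j+MK(\delta_i+e_i)^r\le e_i+\Gamma e_i^2+\beta_i\le2e_i+\beta_i.
$$

On the segment from $x(t_i)$ to $\hat z_i$, we have $\|\mathrm DF_i\|\le\gamma_i+Me_i\le2\gamma_i$. Projection onto the ball does not increase the error. Proposition A.1 now gives

$$
e_{i+1}\le2\gamma_i\big(e_i+\mathcal J_i(w^i)\big)\le6\gamma_i(e_i+\beta_i). \tag{B.5}
$$

By induction and (B.2), for every $i<W$,

$$
e_i+\beta_i\le\sum_{l\le i}6^{i-l}e^{\lambda_1(t_i-t_l)+R}\beta_l\le\frac{\epsilon}{3M\Gamma}.
$$

This also maintains the hypothesis $e_i\le1/\Gamma$. Finally, for $t_i<t\le t_{i+1}$, Proposition A.1 applied to $F_{t_i,t}$ gives

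$$
|\hat x(t)-x(t)|\le M\big(e_i+\mathcal J_i(w^i)\big)\le3M(e_i+\beta_i)\le\epsilon.\qquad∎ \tag{B.6}
$$

Taking $G=\mathcal M(0)$, $R=CW$ and $\tau=\lceil\sqrt T\rceil$ proves the upper bound.

### B.3. Lower Bound in Theorem 3.1

In this subsection, constants depend only on $(\lambda_j)$, $d$ and $r$.

**Step 1: a random system.** Let $u$ be the number of nonnegative $\lambda_j$, so that $1\le u\le k$. Put $q=\max\{d,k+1\}$ and $d'=\min\{d,u\}$. We first work on $Y=(\mathbb R/\mathbb Z)^u\times\mathbb R^{q-u}$. Define

$$
b_{j,l}=2^{\lfloor(l+1)\lambda_j/\log2\rfloor-\lfloor l\lambda_j/\log2\rfloor}\quad(j\le u),\qquad b_{j,l}=e^{\lambda_j}\quad(j>u).
$$

The multipliers with $j\le u$ are bounded positive integers. For every $j$, a product of $n$ consecutive multipliers is within a factor two of $e^{\lambda_jn}$. Let

$$
g_l(y)_j=b_{j,l}\,y_j+\frac1T\sum_{p\in I_j}\big(\alpha_{jlp}\cos2\pi y_p+\alpha'_{jlp}\sin2\pi y_p\big),
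$$

where the coefficients are independent and uniform on $[-1,1]$, and

$$
I_j=\begin{cases}\emptyset,&j\le d',\\ \{1,\dots,d'\},&d'<j\le u,\\ \{1,\dots,u\},&j>u.\end{cases}
$$

The initial law is uniform on $[0,1/2]^d\times\{0\}$. The real coordinates stay in $[-2u-1,2u+1]$ up to time $T$.

**Step 2: two trajectories rarely meet.** Let $c=1/(10\max_{j\le u,\,l}b_{j,l})$. Let $v(l)$ be the difference of two trajectories with independent initial states, and measure circle coordinates by their distance to zero. We claim that, if $d\le k$, $0\le t\le T$ and $\delta\le c$, then

$$
\mathbb P\big(\max_j|v_j(t)|\le\delta\big)\le CT^{q+1}\big(\delta^de^{-\Lambda_dt}+\delta^{d_{\rm KY}}\big). \tag{B.7}
$$

The probability includes the random coefficients. Say that a circle coordinate $j$ is *close* at time $l$ if $|v_j(l)|\le c$. We use two observations.

*(i)* Suppose $v_j(l+1)=b_{j,l}v_j(l)+n_l$ modulo one for $l\ge l_0$, with fixed numbers $n_l$, and suppose $v_j(l_0)$ has density at most $A$. Multiplication by an integer preserves this density bound. Moreover, the probability that $j$ is close throughout $[l_0,t]$ and $|v_j(t)|\le\delta$ is at most $4A\delta e^{-\lambda_j(t-l_0)}$.

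To see this, represent two such sequences in $[-c,c]$. Their difference is multiplied by $b_{j,l}$ modulo one at each step, and by the choice of $c$ this holds as an identity of real numbers. The admissible starting values therefore form a set of diameter at most $4\delta e^{-\lambda_j(t-l_0)}$.

*(ii)* If some coordinate in $I_j$ is not close at time $l$, the random term added to $v_j$ at that step has conditional density at most $CT$. Indeed, one of its uniform coefficients is multiplied by a number of size at least $2c/T$. The term is bounded, so the same estimate holds modulo one. These terms are conditionally independent for different $j$.

Consider first the event that coordinates $1,\dots,d'$ are close throughout $[0,t]$. Their initial differences are independent with densities at most two, so (i) applies. For $u<j\le d$, the difference $v_j(t)$ equals $e^{\lambda_jt}v_j(0)$ plus a term independent of the initial real coordinates. This event therefore contributes at most $C\delta^de^{-\Lambda_dt}$ to (B.7).

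Otherwise, let $l'$ be the first time at which one of coordinates $1,\dots,d'$ is not close. Let $l$ be the last time in $[0,t]$ at which some circle coordinate is not close. On the event in (B.7), we have $l'\le l<t$. Fix the value of $l$ and put $n=t-l-1$. All circle coordinates must be close throughout $[l+1,t]$ and end within $\delta$ of zero. We treat the three groups of coordinates in order.

- For $j\le d'$, observation (i) gives a factor $C\delta e^{-\lambda_jn}$.
- For $d'<j\le u$, condition on the initial states, which determine $l'$, and on all coefficients except those of step $l'$. By (ii) and (i), the differences at time $l+1$ are independent with densities at most $CT$. Each gives a factor $CT\delta e^{-\lambda_jn}$.
- For $j>u$, condition on the initial states, on the circle coordinates of both trajectories, and on the remaining coefficients except those of step $l$. The term added at step $l$ is later multiplied by $e^{\lambda_jn}$. By (ii), each gives a factor $\min\{1,CT\delta e^{-\lambda_jn}\}$.

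Put $\vartheta=d_{\rm KY}-k\in[0,1)$. Use the factors with $j\le k$ in full, and use $\min\{1,z\}\le z^\vartheta$ for $j=k+1$. The product is at most

$$
CT^q\,\delta^{k+\vartheta}e^{-(\Lambda_k+\vartheta\lambda_{k+1})n}=CT^q\delta^{d_{\rm KY}}.
$$

Summing over $l$ proves (B.7).

**Step 3: a perturbation that the data miss.** Choose an integer $0\le t<T$ with $H(t,s(t))\ge\Phi-C$, taking $t=0$ if $d>k$. Choose $\delta\in[ce^{-s(t)}/2,\,ce^{-s(t)}]$ with $1/\delta$ an integer. Partition $Y$ into cubes $Q$ of side $\delta$, using a uniformly shifted grid. Two independent trajectories share a cube at time $t$ with probability at most

$$
p_*=CT^{q+1}e^{-\Phi}.
$$

This follows from (B.7) if $d\le k$, and directly from the initial law if $d>k$.

Let $\psi_Q$ be the rescaling to $Q$ of a fixed smooth bump that is supported inside the unit cube and equals one on $9/10$ of its volume. Let $\zeta_Q\in\{0,1\}$ be independent fair bits. Add to the first coordinate of $g_t$ the function

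$$
A\sum_Q\zeta_Q\psi_Q,\qquad A=\epsilon\prod_{t<l<T}b_{1,l}^{-1}\le C\delta^r.
$$

Its derivatives up to order $r$ are bounded by $C$.

With probability at least $9/10-Np_*$, the test state at time $t$ lies where some $\psi_Q$ equals one, and that cube contains no training state at time $t$. Condition on everything except this $\zeta_Q$. The data do not depend on it, while its two values give first coordinates at time $T$ that differ by exactly $\epsilon$ modulo one.

Embed each circle by $y\mapsto(\cos2\pi y,\sin2\pi y)$. The two final states are then at least $2\sin\pi\epsilon\ge4\epsilon$ apart. So every predictor errs by more than $\epsilon$ with probability at least $(9/10-Np_*)/2$. This exceeds $1/4$ when $N\le1/(4p_*)$. By averaging, the predictor fails on some realization of the system.

**Step 4: every realization lies in $\mathcal C$.** Let $\iota:Y\to\mathbb R^{u+q}$ be the embedding above, and put $D_0=u+q$. Let $\pi$ be its smooth left inverse, defined near its image by taking angles. Set $f_l=\chi\cdot(\iota\circ g_l\circ\pi)$, where $\chi$ is a fixed compactly supported cutoff equal to one near all reachable states. Any further input coordinates are ignored, and further output coordinates are zero. Assumptions 1 and 2 hold with a fixed constant.

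Along trajectories, $\mathrm DF_{l,l'}=\mathrm D\iota\,\mathrm Dg_{l'-1}\cdots\mathrm Dg_l\,\mathrm D\pi$, which has rank at most $q$. For $j\le q$, a product of $n$ consecutive matrices $\wedge^j\operatorname{diag}(b_{\cdot,l})$ has norm at most $2^qe^{\Lambda_jn}$. The matrix $\wedge^j\mathrm Dg_l$ differs from this diagonal one by $O(1/T)$, except at step $t$, where it differs by $O(1)$. Proposition A.4 gives Assumption 3 with a fixed constant. This determines $B_0$ and proves the lower bound.

**Step 5: autonomous systems.** Let $m=\lceil\log_2(T+1)\rceil$. By a volume comparison, the unit ball of $\mathbb R^m$ contains points $c_0,\dots,c_T$ at mutual distances at least $1/2$. Let $\chi_0$ be smooth, equal to one near zero, and zero on $[1/16,\infty)$. Put

$$
f(x,z)=\sum_{l<T}\chi_0(|z-c_l|^2)\,\big(f_l(x),c_{l+1}\big),
$$

and start from $z=c_0$. The summands have disjoint supports and the $f_l$ are bounded, so the derivatives of $f$ are bounded independently of $m$. At $(x,c_l)$ the derivative is $\mathrm Df_l(x)\oplus0$. After enlarging $B_0$, this autonomous system lies in $\mathcal C$. Its data carry the same information as before. ∎

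### B.4. Proof of Theorem 3.2

(a) A single training trajectory is always a feasible choice in (2.1), and $|v_n|\le2B$. Hence $\mathcal J_i(w^i)\le C\Gamma$ on every sample. The first inequality of (B.6) also holds on every sample, so the error never exceeds $CM\Gamma$. Lemma B.2 at accuracy $\epsilon/2$ gives

$$
\mathbb E|\hat x(T)-x(T)|^2\le\epsilon^2/4+(CM\Gamma)^2N^{-1}e^{\kappa T+C(\tau+W+\log D)}.
$$

Since $\log(M\Gamma)\le C(\tau+\log D)$, the claim follows.

(b) Let $\nu$ be uniform on $[0,1]^d\times\{0\}$, and identify the first two coordinates with $\mathbb C$. Put $P=\prod_{l=1}^{T-1}b_{1,l}\ge e^{\lambda_1(T-1)}/2$. For $\mathbf m\in\{1,\dots,P\}^d$, let

$$
f_0(x)=\exp\big(2\pi\mathrm i\,(m_1x_1+\dots+m_dx_d)/P\big).
$$

For $l\ge1$, let $f_l$ multiply the angle by $b_{1,l}$, extended as in Step 4. The derivatives along trajectories have rank one, so these systems lie in $\mathcal C$ for $B_0$ large. Their final states $x(T)=e^{2\pi\mathrm i\langle\mathbf m,x(0)\rangle}$ are $P^d$ orthonormal functions in $L^2(\nu)$.

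Fix the training initial states. As a function of $x(0)$, a linear prediction either has infinite mean square error or lies in a subspace $V\subset L^2(\nu)$ of dimension at most $N(T+1)$. This subspace does not depend on $\mathbf m$. By Bessel's inequality, the squared norms of the projections of the $P^d$ functions onto $V$ sum to at most $\dim V$.

The mean square error, averaged over $\mathbf m$ and then over the training states, is thus at least $1-N(T+1)P^{-d}$. This is at least $1/2$ in the stated range. ∎

### B.5. Proof of Theorem 3.3

(a) Take $\tau=\lceil\sqrt T\rceil$ and $R=CW$, and use $\delta_i$, $\beta_i$ and $m$ from Lemma B.2. For a system in $\mathcal C$, choose at most $m$ centers on the grid $\delta_iD^{-1/2}\mathbb Z^D$, within the ball of radius $B+1$, so that every point of $\mathcal M(t_i)$ is within $2\delta_i$ of a center.

At each center, store the Taylor polynomials of degree $r-1$ of $F_{t_i,t}$ for $t_i<t\le t_{i+1}$. Round their coefficients to multiples of $\delta_i^r/(KD)$. In window $i$, the surrogate evaluates the polynomials of the center nearest to its current state and projects the outputs onto $\{|x|\le B\}$.

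If the current error is $e_i\le1/\Gamma$, these polynomials differ from the true maps at the current state by at most

$$
M(2\delta_i+e_i)^r+\delta_i^r\le e_i+\beta_i.
$$

The recursion $e_{i+1}\le6\gamma_i(e_i+\beta_i)$ therefore holds again, and so does the bound $3M(e_i+\beta_i)\le\epsilon$ within each window.

The surrogate is described by at most $WmD(1+\tau K)$ numbers, each with at most $C(T+\log(D/\epsilon))$ bits. Let $\mathcal G$ consist of all surrogates with such a description. It has the stated size.

Conversely, let $\mathcal G$ be any family with the approximation property. Take $N=\lceil8\log(8|\mathcal G|)\rceil$ trajectories, and select a member that fits all final states within $\epsilon$. A member whose error exceeds $\epsilon$ on a set of measure more than $1/8$ passes this test with probability at most $e^{-N/8}$. By a union bound, the total failure probability is at most $1/4$. Hence $N^*\le9\log(8|\mathcal G|)$, and Theorem 3.1 gives the lower bound.

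(b) Use the family constructed in (a), at accuracy $\epsilon/(10\sqrt T)$. This changes $\Phi$ by $O(\log(T+1))$. For $g\in\mathcal G$, let $u_g(x(0))$ be the vector of its errors at the times in $S$. Then $|u_g|^2\le U=4B^2T$, and some $g_*$ has $|u_{g_*}|^2\le\epsilon^2/100$ throughout $\mathcal M(0)$.

Least squares minimizes the sum over the sample of $\ell_g=|u_g|^2-2\sigma\langle\xi,u_g\rangle$, where $\xi$ is standard Gaussian. Put $b=1/(4\sigma^2+U)$. Integrating over $\xi$, and using $e^{-z}\le1-z/2$ on $[0,1]$, gives

$$
\mathbb Ee^{-b\ell_g}\le\mathbb Ee^{-b|u_g|^2/2}\le e^{-b\,\mathbb E|u_g|^2/4},\qquad \mathbb Ee^{b\ell_{g_*}}\le e^{3b\epsilon^2/200}.
$$

Apply Markov's inequality to the products over the sample, with a union bound over $\mathcal G$. With probability at least $7/8$, the minimizer $\hat g$ satisfies

$$
\int|u_{\hat g}|^2\,d\nu\le\frac{6\epsilon^2}{100}+\frac{8\log(16|\mathcal G|)}{bN}.
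$$

For the stated $N$, this is at most $\epsilon^2/8$. Markov's inequality in the test state completes the proof. ∎

### B.6. Proof of Theorem 3.4

(a) For any real $a$, the functions

$$
\log\max\{1,\|\mathrm Df^n\|\}\qquad\text{and}\qquad\log\max_{0\le j\le D}e^{jan}\|\wedge^j\mathrm Df^n\|
$$

are continuous and subadditive. By Oseledets' theorem and bounded convergence, their integrals divided by $n$ have limits at most $\lambda_1$ and $\varphi(a)$, respectively.

Apply Proposition A.5 with $a$ slightly larger than $a_1$ or $a_2$. Since $\tau\to\infty$, this absorbs the factor 24 in $\omega_a$. Since also $W=o(T)$, for every $\eta>0$ each generic point satisfies (B.2) with $R=\eta T$ for all large $T$. So there are $\eta T$-regular sets whose measure tends to one. Lemma B.2, with $\eta$ small compared with $\theta$, proves the claim.

(b) Here $h=\lambda_1$ and $\Delta=1+\lambda_1/|\lambda_2|$. Let $t_*$ be the largest real $t\le T$ with $|\lambda_2|t\le s(t)$. Then $t_*$ is a positive multiple of $T$, and $\Phi=s(t_*)+\lambda_1t_*$. For a small $\eta\in(0,a/2)$, put

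$$
t=\lfloor t_*-2\eta T/|\lambda_2|\rfloor,\qquad \delta=e^{-s(t)+\eta T}.
$$

Then $\delta e^{|\lambda_2|t}\le e^{-\eta T}$.

Fix a generic test point at which the tangent grows at rate $\lambda_1$. By Proposition A.5, any $n$ consecutive derivatives along its trajectory in $[0,T]$ have a product of norm at most $e^{\lambda_1n+o(T)}$. The inverse of this product has norm at most $e^{|\lambda_2|n+o(T)}$.

The difference between another trajectory and the test trajectory obeys $v_{l+1}=A_lv_l+O(|v_l|^2)$, where the $A_l$ are these derivatives. For trajectories in $X$, the same holds backward in time with their inverses, because $f$ is bi-Lipschitz on $X$. Write $\lambda=\lambda_1$ in the forward case and $\lambda=|\lambda_2|$ in the backward case. Proposition A.4 shows that, for large $T$,

$$
\max_{l<n}|v_l|\le e^{-\eta T/2}\quad\Longrightarrow\quad|v_n-A_{n-1}\cdots A_0v_0|\le e^{\lambda n-\eta T/3}|v_0|. \tag{B.8}
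$$

By induction, $e^{\lambda n}|v_0|\le e^{-\eta T}$ implies $|v_l|\le e^{-\eta T/2}$ for all $l\le n$.

Suppose a trajectory $y$ from $\mathcal M(0)$ has $|y(t)-x(t)|\le\delta$. The backward estimate keeps it within $e^{-\eta T/2}$ of $x$ on $[0,t]$. In particular, the direction of $y(0)-x(0)$ is within $O(e^{-\eta T/2})$ of the tangent line. The forward estimate (B.8) then gives

$$
\delta\ge e^{\lambda_1t-o(T)}|y(0)-x(0)|.
$$

Such initial states have measure at most $\delta e^{-\lambda_1t+o(T)}\le e^{-\Phi+C\eta T+o(T)}$. Choose $\eta$ with $C\eta<\theta$. Then, with probability tending to one, no training state at time $t$ lies within $\delta$ of $x(t)$.

Add to $f$, at step $t$ only, a rescaled smooth bump supported in this ball. Let its value $w$ at $x(t)$ point in the most expanded direction of $\mathrm Df^{T-t-1}(x(t+1))$, with

$$
|w|=\epsilon\,e^{-\lambda_1(T-t)+\eta T}=\delta^re^{-(r-1)\eta T}.
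$$

The bump has $C^r$ norm $o(1)$ and changes no training trajectory. The growth of the tangent implies $\|\mathrm Df^{T-t-1}(x(t+1))\|\ge e^{\lambda_1(T-t)-o(T)}$. Since $e^{\lambda_1(T-t)}|w|\le e^{-\eta T}$, estimate (B.8) applies. The final state therefore moves by at least $\epsilon\,e^{\eta T-o(T)}>2\epsilon$.

This holds for almost every test point, and dominated convergence completes the proof. ∎
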